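# A SHORT PROOF OF KUM'S THEOREM ON GENERALIZED QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Quasi-variational inequalities go back to the work of Bensoussan and Lions [1] on impulse control. In the generalized problem (in short, GQVI), studied by Chan and Pang [3] and by Shih and Tan [13], one is given a constraint multifunction $S$ and a multifunction $T$ with values in a dual space. One looks for $\hat y\in S(\hat y)$ and $\hat z\in T(\hat y)$ such that $\langle \hat z,\hat y-x\rangle\le 0$ for all $x\in S(\hat y)$.

Kum [11, Theorem 2] extended an existence theorem of Shih and Tan to paracompact convex subsets of locally convex spaces. He assumes that $S$ is upper hemicontinuous with closed convex values, that $T$ is upper semicontinuous with compact convex values in the strong dual, that a certain set $\Sigma$ is open, and that an inward coercivity condition holds. Following [13], he combines $T$ with separating functionals by a partition of unity, and applies a minimax inequality of Ding and Tan [6] to the weighted sum. Later noncompact results, such as those of Chowdhury and Tan [4], also rest on paracompactness and a minimax inequality.

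We give a shorter proof of this theorem, which shows that paracompactness can be omitted. Coercivity makes the complement of $\Sigma$ compact, so finitely many separating functionals suffice. They need not be averaged: each one defines a closed set, and Fan's form of the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma applies to the finite union. Apart from that lemma, the proof uses only separation of convex sets and elementary topology. In Section 3 we also remove two boundedness and compactness assumptions from [11, Theorem 3]. In Section 4 the same KKM lemma gives a brief proof of [11, Theorem 4] under its original hypotheses.

The closest earlier idea is that of Borglin and Keiding [2] and Yannelis and Prabhakar [14], who patch local majorants of a preference relation by intersecting them over a closed refinement of a cover. Our use of a closed cover is an adaptation of it. The separating functionals and the division into two steps come from [13] and [11]. A related result for compact domains and upper semicontinuous $S$ is stated in [5, Theorem 2.2], where it is attributed to Lassonde.

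## 2. Preliminaries

Throughout, $E$ is a real Hausdorff locally convex space, $X$ is a nonempty convex subset of $E$, and the dual $E^*$ carries the strong topology. Multifunctions have nonempty values. We write $cc(X)$ for the family of nonempty closed convex subsets of $E$ lying in $X$, and $kc(E^*)$ for the family of nonempty compact convex subsets of $E^*$. Convex hulls are denoted by $co$.

We call $S:X\to cc(X)$ *upper hemicontinuous* if $\{y\in X \mid \sup_{x\in S(y)}\langle p,x\rangle<\alpha\}$ is open in $X$ for all $p\in E^*$ and $\alpha\in\mathbb R$. Upper semicontinuity implies this property. The *inward set* of $L\subset E$ at $y$ is
$$I_L(y)=\{y+r(v-y)\mid v\in L,\ r>0\}.$$

If $B\subset E$ is bounded, the pairing is continuous on $E^*\times B$, even when $B$ has the weak topology. This follows from
$$\langle z,u\rangle-\langle z_0,u_0\rangle=\langle z-z_0,u\rangle+\langle z_0,u-u_0\rangle. \tag{2.1}$$

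For a multifunction $T$ from $X$ to $E^*$ with compact values, we put
$$P(y):=\{x\in X\mid \langle z,y-x\rangle>0\ \text{ for all } z\in T(y)\}.$$
Since $T(y)$ is compact, a point $x\in X$ lies in $P(y)$ exactly when $\inf_{z\in T(y)}\langle z,y-x\rangle>0$.

A family $(F(x))_{x\in X}$ of subsets of $X$ is a *KKM family* if $co\,A\subset\bigcup_{x\in A}F(x)$ for every nonempty finite $A\subset X$.

## 3. Existence of solutions of GQVI

Our only nonelementary tool is the following classical result.

**THEOREM 1.** (Fan [7, Lemma 1]) *On a nonempty compact convex subset of a Hausdorff topological vector space, every KKM family of closed sets has a common point.*

We need two standard facts, and prove both. The first is a coercive form of Theorem 1; compare [8] and [6].

**LEMMA 1.** *Let $K,L\subset X$ be nonempty and compact, with $L$ convex. Suppose that*

(i) *$(F(x))_{x\in X}$ is a KKM family;*

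(ii) *$F(x)\cap C$ is closed for every $x\in X$ and every compact $C\subset X$;*

(iii) *for each $y\in X\setminus K$ there is a $v\in co(L\cup\{y\})$ with $y\notin F(v)$.*

*Then some point of $K$ lies in every $F(x)$.*

*Proof.* Otherwise, by (ii), there is a finite $A\subset X$ with $K\cap\bigcap_{x\in A}F(x)=\emptyset$. The set $C=co(L\cup A)$ is compact and convex, so Theorem 1 gives a $y\in C$ lying in $F(x)$ for all $x\in C$. Then $y\notin K$ because $A\subset C$. As $co(L\cup\{y\})\subset C$, this contradicts (iii). ∎

**LEMMA 2.** *If $T$ is upper semicontinuous with compact values and $B\subset X$ is bounded, then $\{(y,x)\in B\times B\mid x\in P(y)\}$ is open in $B\times B$.*

*Proof.* By (2.1), the triples $(z,y,x)$ with $\langle z,y-x\rangle>0$ form an open subset of $E^*\times B\times B$. If this subset contains the compact set $T(y_0)\times\{(y_0,x_0)\}$, it contains a product $U\times W$ of open sets with $T(y_0)\subset U$ and $(y_0,x_0)\in W$. By upper semicontinuity, $T(y)\subset U$ for all $y$ near $y_0$. ∎

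The main result is [11, Theorem 2] without the assumption that $X$ is paracompact.

**THEOREM 2.** *Let $K,L\subset X$ be nonempty and compact, with $L$ convex. Let $S:X\to cc(X)$ be upper hemicontinuous and let $T:X\to kc(E^*)$ be upper semicontinuous. Suppose that*

(3.1) *the set $\Sigma:=\{y\in X\mid \sup_{x\in S(y)}\inf_{z\in T(y)}\langle z,y-x\rangle>0\}$ is open in $X$;*

(3.2) *for each $y\in X\setminus K$, some $x\in S(y)\cap I_L(y)$ satisfies $\inf_{z\in T(y)}\langle z,y-x\rangle>0$.*

*Then there are $\hat y\in K$ and $\hat z\in T(\hat y)$ such that $\hat y\in S(\hat y)$ and $\langle\hat z,\hat y-x\rangle\le0$ for all $x\in S(\hat y)$.*

*Proof.* We have $\Sigma=\{y\in X\mid S(y)\cap P(y)\ne\emptyset\}$. By (3.1) and (3.2), $X\setminus\Sigma$ is a closed subset of $K$, and hence is compact.

*Step 1. $S$ has a fixed point $\hat y\in X\setminus\Sigma$.*

Suppose not. For each $y\in X\setminus\Sigma$, separation gives $p\in E^*$ and $\alpha\in\mathbb R$ with
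$$\sup_{x\in S(y)}\langle p,x\rangle<\alpha<\langle p,y\rangle.$$
Both inequalities persist near $y$. Since $X$ is regular, they hold on a closed neighbourhood of $y$ in $X$. By compactness we obtain closed subsets $N_1,\dots,N_n$ of $X$ ($n\ge 0$), whose interiors in $X$ cover $X\setminus\Sigma$, and $p_1,\dots,p_n\in E^*$ such that
$$\langle p_i,y-x\rangle>0\quad\text{whenever } y\in N_i \text{ and } x\in S(y). \tag{3.3}$$
Let $N_0$ be the complement in $X$ of the union of these interiors. Then $N_0$ is closed, $N_0\subset\Sigma$, and $X=N_0\cup\dots\cup N_n$. For $x\in X$ define
$$F(x):=\{y\in N_0\mid x\notin P(y)\}\ \cup\ \bigcup_{i=1}^n\{y\in N_i\mid\langle p_i,y-x\rangle\le0\}.$$
By (3.3),
$$x\in S(y)\ \text{ and }\ y\in F(x)\quad\Longrightarrow\quad y\in N_0\ \text{ and }\ x\notin P(y). \tag{3.4}$$
We check the hypotheses of Lemma 1.

(i) Let $y=\sum_j\lambda_jx_j$ be a convex combination of points of $X$, and choose $i$ with $y\in N_i$. Take $z=p_i$ if $i\ge1$, and any $z\in T(y)$ if $i=0$. Since $\sum_j\lambda_j\langle z,y-x_j\rangle=0$, some $j$ has $\langle z,y-x_j\rangle\le0$. Thus $y\in F(x_j)$.

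(ii) The first set in the definition of $F(x)$ meets a compact $C\subset X$ in a closed set, by Lemma 2 with $B=C\cup\{x\}$. The other $n$ sets are closed in $X$.

(iii) For $y\in X\setminus K$, condition (3.2) gives $x=y+r(v-y)\in S(y)\cap P(y)$ with $v\in L$ and $r>0$. By (3.4), $y\notin F(x)$. Since $y-x=r(y-v)$, every functional has the same sign on $y-x$ as on $y-v$. Hence $y\notin F(v)$.

So some $y$ lies in every $F(x)$. Applying (3.4) to all $x\in S(y)$ gives $y\in N_0$ and $S(y)\cap P(y)=\emptyset$. This contradicts $N_0\subset\Sigma$.

*Step 2. Some $\hat z\in T(\hat y)$ satisfies $\langle\hat z,\hat y-x\rangle\le0$ for all $x\in S(\hat y)$.*

Otherwise the open sets $\{z\mid\langle z,\hat y-x\rangle>0\}$, $x\in S(\hat y)$, cover $T(\hat y)$. Choose a finite subcover, given by $x_1,\dots,x_m$. The compact convex set
$$\{(\langle z,\hat y-x_1\rangle,\dots,\langle z,\hat y-x_m\rangle)\mid z\in T(\hat y)\}\subset\mathbb R^m$$
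then misses the cone $(-\infty,0]^m$. Strict separation gives $\lambda_j\ge0$, which we normalize to have sum $1$, such that $\sum_j\lambda_j\langle z,\hat y-x_j\rangle>0$ for all $z\in T(\hat y)$. Thus $\sum_j\lambda_jx_j\in S(\hat y)\cap P(\hat y)$, contrary to $\hat y\notin\Sigma$. ∎

**REMARK.** 1. Step 2 is the usual separation proof of the case of Kneser's minimax theorem [10] that is quoted in [11]. The simplification lies in Step 1. It needs no partition of unity, so there is no weighted function whose semicontinuity and concavity must be checked. The inward condition reduces to the identity $y-x=r(y-v)$.

2. A tool of the strength of Theorem 1 cannot be avoided. For $T\equiv\{0\}$ and $X=K=L$, Theorem 2 contains the Kakutani–Fan–Glicksberg fixed point theorem.

Since $X\setminus K\subset\Sigma$, condition (3.1) has to be verified only on $K$. This gives the next result.

**THEOREM 3.** *Let $K,L,S,T$ satisfy the hypotheses of Theorem 2, except possibly (3.1). If $S$ is also lower semicontinuous and $S(K):=\bigcup_{y\in K}S(y)$ is bounded, then the conclusion of Theorem 2 holds.*

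*Proof.* We verify (3.1). The open set $X\setminus K$ lies in $\Sigma$, so it suffices to consider $y_0\in\Sigma\cap K$. Choose $x_0\in S(y_0)\cap P(y_0)$ and put $B=K\cup S(K)$. Lemma 2 gives open neighbourhoods $V$ of $y_0$ and $W$ of $x_0$ in $X$ such that $W\cap B\subset P(y)$ for all $y\in V\cap B$. By lower semicontinuity we may shrink $V$ so that $S(y)$ meets $W$ for all $y\in V$. Then $V\cap K\subset\Sigma$, and therefore $V\subset\Sigma$. ∎

**REMARK.** If $S$ is continuous with compact values, then $S(K)$ is compact. Hence Theorem 3 contains [11, Theorem 3], without its assumptions that $X$ is bounded and paracompact and that $T(X)$ lies in a compact set. It also contains Corollaries 2 and 3 of [11], the first of which is the theorem of Kim [9].

## 4. A variational inequality for the sum of two multifunctions

Lemma 1 also yields the remaining theorem of [11]. The argument is a condensed form of the one given there, and ends with Minty's passage to the limit along a segment [12].

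Recall that $M$ is *monotone* if $\langle g,y-x\rangle\le\langle f,y-x\rangle$ for all $x,y\in X$, $g\in M(x)$ and $f\in M(y)$. We call $T$ *semi-monotone* if $\inf_{w\in T(x)}\langle w,y-x\rangle\le\inf_{w\in T(y)}\langle w,y-x\rangle$ for all $x,y\in X$.

**THEOREM 4.** (Kum [11, Theorem 4]) *Let $T$ and $M$ be multifunctions from $X$ to $E^*$, where $T$ is semi-monotone with compact values and $M$ is monotone. On the intersection of $X$ with each line, let $T$ be upper semicontinuous for the strong topology and $M$ lower semicontinuous for the weak star topology. Let $K,L\subset X$ be nonempty and weakly compact, with $L$ convex. Suppose that for each $y\in X\setminus K$ there are $x\in co(L\cup\{y\})$ and $f\in M(x)$ with $\inf_{w\in T(x)}\langle w+f,y-x\rangle>0$. Then some $\hat y\in K$ satisfies*
$$\sup_{f\in M(\hat y)}\ \inf_{w\in T(\hat y)}\langle w+f,\hat y-x\rangle\le0\quad\text{for all } x\in I_X(\hat y).$$

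*Proof.* For $x\in X$ and $u\in E$ put
$$h(x,u):=\sup_{f\in M(x)}\langle f,u\rangle+\min_{w\in T(x)}\langle w,u\rangle,\qquad F(x):=\{y\in X\mid h(x,y-x)\le0\}.$$
We apply Lemma 1 to $E$ with its weak topology.

(i) Let $y=\sum_j\lambda_jx_j$ be a convex combination, and fix $f\in M(y)$ and $w\in T(y)$. Some $j$ has $\langle f+w,y-x_j\rangle\le0$. The two monotonicity assumptions give $h(x_j,y-x_j)\le\langle f+w,y-x_j\rangle$, so $y\in F(x_j)$.

(ii) A weakly compact $C\subset X$ is bounded, by Mackey's theorem. On $C-x$, the minimum in $h(x,\cdot)$ is weakly continuous, by (2.1) and the compactness of $T(x)$. The supremum is weakly lower semicontinuous. Thus $F(x)\cap C$ is weakly closed.

(iii) This follows at once from the last hypothesis.

We obtain $\hat y\in K$ with $h(x,\hat y-x)\le0$ for all $x\in X$. Fix $x\in X$ and put $x_t=\hat y+t(x-\hat y)$. Since $h$ is positively homogeneous in its second variable, $h(x_t,\hat y-x)\le0$ for $0<t\le1$. By the continuity assumptions along lines, both terms of $h(x_t,\hat y-x)$ are lower semicontinuous in $t\in[0,1]$. Hence $h(\hat y,\hat y-x)\le0$. Positive homogeneity extends this inequality to all $x\in I_X(\hat y)$. ∎
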